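# The regularized penalty method for parabolic control problems without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regularized penalty method of Kaplan and Tichatschke for linear parabolic terminal tracking problems with a state constraint $y\le\psi$, assuming feasibility but no constraint qualification. The obstacle and its spatial gradient are Hölder continuous. The convex control set is solid: it has a bounded least element and contains the order interval between this element and any other. For such sets bounded in $L_\infty$, a penalty parameter $r$ changes the optimal value by $O(1/\log(1/r))$, and this order is sharp. For nonincreasing $r_i$ and proximal parameters $\chi_i$, the condition $\sum_i(\chi_i\log(1/r_i))^{-1}<\infty$ is necessary and, with suitable tolerances, sufficient for weak convergence on this whole class. Thus geometric penalty parameters can fail. For the cone of nonnegative controls, constant $\chi_i$ and $r_i=\exp(-i^\gamma)$, the exact one-step method converges on all solvable problems if $\gamma>2$, and can be unbounded if $\gamma<2$. For two-sided state constraints no rate is common to all problems.

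**Keywords:** Proximal point methods, penalty methods, parabolic control, state constraints, error bounds.

## 1. Introduction

This paper concerns the regularized penalty method (RP-method) of Kaplan, Tichatschke (1998). The method penalizes the state equation, as in Balakrishnan (1968) and Lions (1968), and adds a proximal term in the control. Its convergence proof rests on a Slater condition: some admissible control must produce an interior point of the state constraint set, in the space $Y$ of states with square integrable source. For bounded control sets this gives a penalty error $O(r^{1-2\nu})$ with $\nu>0$ arbitrarily small, and it allows the penalty parameters to decrease geometrically.

The most common state constraint, $y\le\psi$, never satisfies this condition in two or more space dimensions, because $Y$ then contains unbounded functions. In any dimension, strict feasibility is lost even in the maximum norm when the smallest attainable state touches $\psi$. We therefore ask what remains if only feasibility is assumed. Can the parameters be fixed in advance so that the method converges on every such problem, and how fast must the penalty parameter then decrease?

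The answer rests on an error bound, valid for obstacles and solid control sets as described in Section 2. A control that violates the state constraint by $\eta$ can be made feasible by a change whose size is a power of $\eta$, except on one time interval of length $O(1/\log(1/\eta))$ (Theorem 4.1). For solid sets bounded in $L_\infty$ this leads to a necessary and sufficient condition on monotone penalty parameters (Theorem 4.3). For the cone of nonnegative controls we find the critical exponent in the scale $r_i=\exp(-i^\gamma)$ (Theorem 4.4). Theorem 4.5 shows that it is essential for the state constraint to be one-sided.

Abstract prox-penalty schemes were studied by Auslender, Crouzeix, Fedit (1987) and Attouch, Czarnecki, Peypouquet (2011). The hypotheses of such results have to be verified for the problem at hand, which is the difficulty here. Bergounioux (1994) used the present penalty to obtain multipliers under weak qualification conditions. Power rates for other relaxations of state constraints were proved under strict feasibility by Krumbiegel, Rösch (2009) and Hintermüller, Schiela, Wollner (2014). From the latter work we take the passage from integral to uniform constraint violation by Hölder continuity. For a penalized terminal condition, see Kwon (2026).

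In finite dimensions, error bounds without the Slater condition come from facial reduction; see Borwein, Wolkowicz (1981), Sturm (2000) and, for logarithmic bounds, Lindstrom, Lourenço, Pong (2023). The proof of Theorem 4.1 can be read as one approximate step of facial reduction. We know of no earlier bound that is uniform over all feasible parabolic problems of the present kind.

## 2. Statement of the control problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected domain of class $C^2$. Put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$. The norms of $L_2(Q)$, $L_1(Q)$ and $L_2(\Omega)$ are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\Omega$. The letters $c,C$ denote positive constants that may change from line to line. Let

$$Ly=\partial_ty+Ay,\qquad Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y,$$

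where $a_{ij}=a_{ji}$ and $a_0\ge0$ belong to $C^2(\bar Q)$, and $A$ is uniformly elliptic. The state space is

$$Y=\{y\in L_2(0,T;H^2(\Omega)\cap H_0^1(\Omega)):\ \partial_ty\in L_2(Q),\ y(0)=0\},$$

with norm $\|Ly\|$. We write $\mathcal T=L^{-1}:L_2(Q)\to Y$ and $Su=(\mathcal Tu)(T)$.

Fix $\alpha\in(0,1/2)$. Let $\mathcal C$ be the Banach space of functions that are $\alpha$-Hölder continuous on $\bar Q$ together with their spatial gradients. We use three known facts.

**(F1)** The operator $\mathcal T$ preserves order, and $\|(\mathcal Tf)(t)\|_{L_p(\Omega)}\le\int_0^t\|f(\tau)\|_{L_p(\Omega)}d\tau$ for $p=1,2,\infty$. The operator $S$ is bounded from $L_2(Q)$ to $H_0^1(\Omega)$. Hence it is compact into $L_2(\Omega)$, and Nash's inequality gives

$$\|Sf\|_\Omega\le C\|f\|_1^{\vartheta}\|f\|^{1-\vartheta},\qquad \vartheta=2/(n+2).\tag{1}$$

**(F2)** The operator $\mathcal T$ is bounded from $L_\infty(Q)$ to $\mathcal C$ (Ladyzhenskaya, Solonnikov, Ural'tseva, 1968, Theorem IV.9.1 and Lemma II.3.3).

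**(F3)** The kernel $\Gamma(x,t;\xi,\tau)$ of $\mathcal T$ satisfies, with $s=t-\tau\in(0,T]$,

$$c\min\Big\{1,\frac{\varrho(x)}{\sqrt s}\Big\}\min\Big\{1,\frac{\varrho(\xi)}{\sqrt s}\Big\}\frac{e^{-C|x-\xi|^2/s}}{s^{n/2}}\le\Gamma\le C\,\frac{e^{-c|x-\xi|^2/s}}{s^{n/2}}.$$

See Riahi (2007) and Cho, Kim, Park (2012); the term $a_0y$ changes $\Gamma$ only by a factor between $e^{-T\max a_0}$ and $1$. In particular, for some $\Lambda>0$,

$$\Gamma(x,t;\xi,\tau)\ge c\,\varrho(x)\varrho(\xi)\,e^{-\Lambda/(t-\tau)}.\tag{2}$$

A closed convex set $U_{ad}\subset L_2(Q)$ is called *solid* if it has a least element $u_a\in L_\infty(Q)$, and $u_a\le u'\le u\in U_{ad}$ implies $u'\in U_{ad}$. Examples are boxes with a bounded lower limit, the cone $\{u\ge0\}$, and the intersections of this cone with $L_p$-balls about zero.

**Problem (P):**

$$\text{minimize } J(u)=\|Su-y_d\|_\Omega^2\quad\text{subject to } u\in U_{ad},\ \ \mathcal Tu\in G=\{y\in Y:y\le\psi\}.$$

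Here $y_d\in L_2(\Omega)$, $\psi\in\mathcal C$, and $U_{ad}$ is solid. We assume that a feasible control exists, which is equivalent to $\mathcal Tu_a\le\psi$. The infimum is denoted by $J^*$. It is attained if $U_{ad}$ is bounded.

## 3. The regularized penalty method

For $0<r<1$ put

$$J_r(y,u)=\|y(T)-y_d\|_\Omega^2+\frac1r\|Ly-u\|^2.$$

**Method** (Kaplan, Tichatschke, 1998). Choose $u^0\in U_{ad}$ and parameters with

$$0<r_i<1,\quad r_i\to0,\quad 0<\chi_i\le2,\quad e_i\ge0,\quad 2e_i<\delta_i\le\infty.$$

*Step $i$.* Put $u^{i,0}=u^{i-1}$. For $s=1,2,\dots$ let $\bar z^{i,s}=(\bar y^{i,s},\bar u^{i,s})$ minimize

$$\Psi_{i,s}(y,u)=J_{r_i}(y,u)+\frac{\chi_i}2\|u-u^{i,s-1}\|^2$$

over $G\times U_{ad}$. Accept any $z^{i,s}=(y^{i,s},u^{i,s})\in G\times U_{ad}$ within distance $e_i$ of $\bar z^{i,s}$ in $Y\times L_2(Q)$. Stop at the first $s=s(i)$ with $\|u^{i,s}-u^{i,s-1}\|\le\delta_i$, and put $u^i=u^{i,s(i)}$.

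Our $e_i$ is $\epsilon_i/\chi_i$ in the original notation. We call the method *exact* if all $e_i=0$, and *one-step* if all $\delta_i=\infty$.

The minimizers exist because $\Psi_{i,s}$ is continuous and strongly convex (ibid., Lemma 4.2). For all $z=(y,u)\in G\times U_{ad}$ they satisfy

$$J_{r_i}(\bar z^{i,s})-J_{r_i}(z)\le\chi_i(\bar u^{i,s}-u^{i,s-1},u-\bar u^{i,s}),\tag{3}$$

or equivalently

$$\|\bar u^{i,s}-u\|^2+\|\bar u^{i,s}-u^{i,s-1}\|^2\le\|u^{i,s-1}-u\|^2+\frac2{\chi_i}\big(J_{r_i}(z)-J_{r_i}(\bar z^{i,s})\big).\tag{4}$$

Every inner loop stops. Indeed, if it does not stop at $s$, then $\|\bar u^{i,s}-u^{i,s-1}\|>\delta_i-e_i$, and so

$$0\le\min\Psi_{i,s+1}\le\Psi_{i,s+1}(\bar z^{i,s})\le\min\Psi_{i,s}-\frac{\chi_i}2\big((\delta_i-e_i)^2-e_i^2\big).$$

Since $\delta_i>2e_i$, this can happen only finitely often.

## 4. Convergence without a constraint qualification

Throughout we write

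$$h(r)=\frac1{\log(\mathrm e+1/r)},\qquad r>0.$$

The first lemma converts an integral bound into a pointwise bound that vanishes at the boundary.

**LEMMA 4.1** *There are $\kappa_0\in(0,1)$ and $C$ with the following property. If $M\ge1$, $\|V\|_{\mathcal C}\le M$, $V\le0$ on $\Sigma$ and $\|V^+\|_1\le\eta$, then $V\le CM\eta^{\kappa_0}\varrho$ on $\bar Q$.*

*Proof* After dividing by $M$ we may assume $M=1$. Let $m=\max V^+$, and suppose $m>0$. We have $V\ge m/2$ within distance $(m/2)^{1/\alpha}$ of a maximum point. Hence $c\,m^{1+(n+1)/\alpha}\le\eta$.

Let $k_0$ be the radius in a uniform interior ball condition for $\Omega$, and put $k=k_0m^{1/(1+\alpha)}$. Where $\varrho\ge k$, we have $V\le m\varrho/k$.

Where $\varrho(x)<k$, write $x=x'+\varrho(x)\nu$, with $x'\in\partial\Omega$ and inner normal $\nu$. Put $g(s)=V(x'+s\nu,t)$ for $0\le s\le k$. The derivative $g'$ differs from $(g(k)-g(0))/k$ by at most $k^\alpha$. Since $g(0)\le0$ and $g(k)\le m$,

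$$g(s)\le(1-s/k)g(0)+s\big(g(k)/k+k^\alpha\big)\le s(m/k+k^\alpha).$$

In both cases $V\le Cm^{\alpha/(1+\alpha)}\varrho$. □

**THEOREM 4.1** *There are $\kappa>0$ and $C$, depending only on $\Omega,T,A,\alpha$ and on bounds for $\|u_a\|_{L_\infty}$ and $\|\psi\|_{\mathcal C}$, with the following property. Let $\eta>0$, $u\in U_{ad}$ and $\|(\mathcal Tu-\psi)^+\|_1\le\eta$. Then there are a feasible control $\hat u\le u$ and a time $t_1\in[0,T]$ such that $\hat u=u_a$ for $t<t_1$ and*

$$\int_{(0,T)\setminus I}\int_\Omega(u-\hat u)\,dx\,dt\le C(1+\|u-u_a\|^2)\,\eta^\kappa,\qquad I=[t_1-Ch(\eta),\,t_1].\tag{5}$$

*Moreover, $t_1\ge t_0$ whenever $\mathcal Tu_a=\psi$ at some point $(x_0,t_0)\in\Omega\times(0,T]$.*

*Proof* For $\eta$ bounded away from zero, take $\hat u=u_a$, $t_1=T$, and $C$ so large that $I\supset[0,T]$. So let $\eta$ be small. Put

$$\varphi=\psi-\mathcal Tu_a\ge0,\quad v=u-u_a,\quad M=\eta^{-\kappa_0/2},\quad w=\min\{v,M\}.$$

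The function $V=\mathcal Tw-\varphi$ satisfies $V\le\mathcal Tu-\psi$ and is nonpositive on $\Sigma$. By (F2), $\|V\|_{\mathcal C}\le CM$. Lemma 4.1 therefore gives

$$\mathcal Tw\le\varphi+\sigma^2\varrho,\qquad\sigma=C\eta^{\kappa_0/4}\le\tfrac12.\tag{6}$$

Let $t_1$ be the supremum of those $t\in(0,T]$ for which $\varphi(x,t)\le\sigma\varrho(x)$ at some $x\in\Omega$, with $t_1=0$ if there are none. The last assertion of the theorem is then clear. Define

$$\hat u=u_a+(1-\sigma)\,w\,\mathbf 1_{\{t>t_1\}}.$$

This control belongs to $U_{ad}$ by solidity. For $t\le t_1$ we have $\mathcal T(\hat u-u_a)=0\le\varphi$. For $t>t_1$ we have $\sigma\varrho\le\varphi$, so (6) yields

$$\mathcal T(\hat u-u_a)\le(1-\sigma)\mathcal Tw\le(1-\sigma)(1+\sigma)\varphi\le\varphi.$$

Thus $\hat u$ is feasible.

It remains to estimate what was discarded before $t_1$. Put $\theta=2\Lambda/\log(1/\sigma)\le Ch(\eta)$, and suppose $t_1>\theta$. By (6) and the definition of $t_1$, there are points $(x,t)$ with $x\in\Omega$ and $t$ arbitrarily close to $t_1$ at which $\mathcal Tw\le2\sigma\varrho(x)$. At such a point (2) gives

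$$c\,\varrho(x)e^{-\Lambda/\theta}\int_0^{t-\theta}\!\int_\Omega\varrho w\le2\sigma\varrho(x).$$

The factor $\varrho(x)$ cancels and $e^{\Lambda/\theta}=\sigma^{-1/2}$. Hence $\int_0^{t_1-\theta}\int_\Omega\varrho w\le C\sigma^{1/2}$. The set $\{\varrho<\sigma^{1/4}\}$ has measure $O(\sigma^{1/4})$. Applying the Cauchy–Schwarz inequality on this set and the last estimate on its complement, we get

$$\int_0^{t_1-\theta}\!\int_\Omega w\le C(1+\|v\|)\sigma^{1/8}.$$

Finally, for $t\notin[t_1-\theta,t_1]$,

$$u-\hat u\le(v-M)^++\sigma w+w\mathbf 1_{\{t<t_1-\theta\}},$$

and $\|(v-M)^+\|_1\le\|v\|^2/M$. This proves (5) with $\kappa=\kappa_0/32$. □

The next statement replaces Lemmas 4.4 and 4.5 of Kaplan, Tichatschke (1998). Put

$$\omega(r)=h(r)\ \text{ if $U_{ad}$ is bounded in $L_\infty(Q)$},\qquad\omega(r)=h(r)^{1/2}\ \text{ otherwise}.$$

**LEMMA 4.2** *There is a constant $C$ such that, for $0<r<1$ and $(y,u)\in G\times U_{ad}$,*

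$$J^*-J_r(y,u)\le C(1+\|u\|^2)\,\omega(r).\tag{7}$$

*Proof* We may assume $J_r(y,u)<J^*$. Then $f=Ly-u$ satisfies $\|f\|\le(rJ^*)^{1/2}$. Since $\mathcal Tu-\psi\le-\mathcal Tf$, Theorem 4.1 applies with $\eta=C\sqrt r$, and $h(\eta)\le Ch(r)$.

Write $u-\hat u=v_1+v_2$, where $v_1$ is the part with $t\in I$. By (1) and (5),

$$\|Sv_2\|_\Omega\le C(1+\|u\|^2)r^{\kappa\vartheta/2}.$$

By (F1),

$$\|Sv_1\|_\Omega\le\int_{I\cap(0,T)}\|u(t)-u_a(t)\|_\Omega\,dt\le C(1+\|u\|)\,\omega(r),$$

where the Cauchy–Schwarz inequality is used if $\omega=h^{1/2}$. Therefore $\Delta=\|S\hat u-y(T)\|_\Omega\le C(1+\|u\|^2)\omega(r)$.

As $\hat u$ is feasible, $\sqrt{J^*}\le\|y(T)-y_d\|_\Omega+\Delta$. Together with $\|y(T)-y_d\|_\Omega<\sqrt{J^*}$, this gives $J^*-\|y(T)-y_d\|_\Omega^2\le2\sqrt{J^*}\,\Delta$. □

**THEOREM 4.2** *Let Problem (P) be solvable, and put $g_i=\omega(r_i)/\chi_i+e_i$. Assume one of the following conditions:*

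*(a) $U_{ad}$ is bounded in $L_2(Q)$, $\sum_ig_i<\infty$ and $g_i/\delta_i^2\to0$;*

*(b) $\sum_is(i)g_i<\infty$.*

*Then $(y^{i,s},u^{i,s})$ converges weakly in $Y\times L_2(Q)$ to an optimal process, and $\|y^{i,s}(T)-y_d\|_\Omega^2\to J^*$.*

*Proof* Number all inner steps consecutively by $k$, and give the parameters the same index. Fix an optimal control $u^*$, and put

$$D_k=1+\|u^k-u^*\|^2,\qquad\bar D_k=1+\|\bar u^k-u^*\|^2.$$

Inequality (4) with $z=(\mathcal Tu^*,u^*)$, combined with (7), gives

$$\bar D_k+\|\bar u^k-u^{k-1}\|^2\le D_{k-1}+Cg_k\bar D_k.$$

Also $D_k\le(1+Cg_k)\bar D_k$, and $g_k\to0$. Hence, for large $k$,

$$D_k\le(1+Cg_k)D_{k-1}-\|\bar u^k-u^{k-1}\|^2.\tag{8}$$

In case (a) the sequence $D_k$ is bounded. At a step that does not end its inner loop, we have $\|\bar u^k-u^{k-1}\|>\delta_k/2$, so $D_k\le D_{k-1}-g_k$ for large $k$. At the remaining steps $D_k$ increases by at most $Cg_k$, and these increases have a finite sum. Thus $\sum_kg_k<\infty$, which is (b).

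In case (b), inequality (8) shows that $D_k$ converges and $\|\bar u^k-u^{k-1}\|\to0$. By (3), $\limsup J_{r_k}(\bar z^k)\le J^*$. In particular $\|L\bar y^k-\bar u^k\|\to0$, so $y^k-\mathcal Tu^k\to0$ in $Y$. Since $G$ and $U_{ad}$ are weakly closed and $S$ is compact, every weak cluster point of $u^k$ is feasible and optimal. As $\|u^k-u^*\|$ converges for every optimal $u^*$, the lemma of Opial (1967) gives weak convergence. The compactness of $S$ gives convergence of the values. □

**REMARK 4.1** *Suppose that $\psi-\mathcal Tu_a\ge c\,t^m\varrho$ for some $c,m>0$, as happens if $\mathcal Tu_a<\psi$ on $\bar Q$. Then $t_1\le(\sigma/c)^{1/m}$ in the proof of Theorem 4.1. Hence Lemma 4.2 and Theorem 4.2 hold with a positive power of $r$ in place of $\omega(r)$. In this case geometric $r_i$ with constant $\chi_i$ are admissible in every dimension.*

To see that the logarithm cannot be removed in general, fix $(x_0,t_0)\in\Omega\times(0,T]$. Choose a ball $B_0$ about $x_0$ and a second ball $B$, with disjoint closures contained in $\Omega$. Put

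$$\psi_0(x,t)=|x-x_0|^2+(t-t_0)^2.$$

If $u\ge0$ and $\mathcal Tu$ lies below a continuous obstacle vanishing at $(x_0,t_0)$, then $u=0$ for $t<t_0$, by (2) applied to $\min\{u,1\}$. The penalized problem, however, permits a control in a thin layer before $t_0$.

**LEMMA 4.3** *There are $c_0,c_1,\mu_0,C>0$ and $\zeta\in Y$ with the following property. Let $0<r<1$, $0<\theta\le\min\{c_0h(r),t_0/2\}$ and $0<\mu\le\mu_0$. If $0\le v\le\mu/\theta$ and $v$ vanishes outside $B\times(t_0-\theta,t_0)$, then*

$$\mathcal Tv-r\zeta\le\psi_0,\qquad\|Sv\|_\Omega\le C\mu,\qquad\int_\Omega Sv\,dx\ge c_1\|v\|_1.$$

*Proof* The second estimate follows from (F1). The third holds because, by (F3), $\int_\Omega\Gamma(x,T;\xi,\tau)\,dx\ge c_1$ for $\xi\in B$ and $\tau<T$.

For the first, let $\zeta=2t\zeta_0(x)/t_0$, where $0\le\zeta_0\in C_c^\infty(\Omega)$ equals $1$ on $B_0$. We have $\mathcal Tv=0$ for $t\le t_0-\theta$, and $\mathcal Tv\le\mu$ everywhere. For small $\mu_0$ this settles all points with $x\notin B_0$. For $x\in B_0$ and $t>t_0-\theta$, (F3) gives

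$$\mathcal Tv(x,t)\le C\mu\exp\Big(-\frac c{t-t_0+\theta}\Big).$$

If $t\ge t_0+\theta$, the right side is at most $C\mu(t-t_0)^2$, which is at most $\psi_0$ for small $\mu_0$. If $|t-t_0|\le\theta$, take $c_0=c/2$. The right side is then at most $C\mu e^{-1/h(r)}\le r\le r\zeta$, again for small $\mu_0$. □

Consider in particular

$$t_0=T,\qquad\psi=\psi_0,\qquad y_d=1,\qquad u_a=0.\tag{9}$$

The only feasible control is $0$, so $J^*=|\Omega|$. For $\theta,\mu,r$ as in Lemma 4.3, put $v=(\mu/\theta)\mathbf 1_{B\times(T-\theta,T)}$ and $y=\mathcal Tv-r\zeta\in G$. Then

$$J_{r'}(y,v)\le J^*-2c_1|B|\mu+C(\mu^2+r)\qquad\text{for all }r'\ge r.\tag{10}$$

Let $\theta=c_0h(r)$ with $r$ small. The choice $\mu=\theta$ shows that the order $h(r)$ in (7) is attained for $U_{ad}=\{0\le u\le1\}$. The choice $\mu=\theta^{1/2}$ has $\|v\|^2=|B|$, and shows that the order $h(r)^{1/2}$ is attained for $U_{ad}=\{u\ge0\}$.

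### 4.1. Control sets bounded in $L_\infty$

On this class the summability condition of Theorem 4.2 is also necessary.

**THEOREM 4.3** *Let $\Omega,T,A$ be given, and let $r_i$ be nonincreasing. Consider all Problems (P) in which the solid set $U_{ad}$ is bounded in $L_\infty(Q)$.*

*(i) Suppose that*

$$\sum_i\frac1{\chi_i\log(1/r_i)}<\infty,\tag{11}$$

*that $\sum_ie_i<\infty$, and that $(h(r_i)/\chi_i+e_i)/\delta_i^2\to0$. Then the method converges weakly to an optimal process on each of these problems, for every $u^0$.*

*(ii) If (11) fails, there is such a problem, with polynomial $\psi$ and constant $y_d$, on which the controls of the exact method do not converge weakly, whatever $u^0$ and $\delta_i$ are chosen.*

Thus, for constant $\chi_i$ and $r_i=\exp(-i^\gamma)$, convergence on the whole class can be guaranteed precisely when $\gamma>1$. A geometric sequence $r_i$ violates (11) for every choice of $\chi_i\le2$.

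*Proof* Part (i) is contained in Theorem 4.2(a). For (ii) we build a problem whose optimal controls form a simplex, and in which the layers of Lemma 4.3 favour each vertex in turn.

*Step 1: the problem.* Put $t_0=T/3$, $y_d=2$ and $\psi=\psi_0+(t-t_0)^2/t_0^2$. Let $q$ solve $Lq=0$ with $q=0$ on $\Sigma$ and $q(\cdot,0)=1$. Then $0<q\le1$ in $\Omega\times(0,T]$.

An integer $N$ will be fixed in Step 3. Let $\beta_1,\dots,\beta_N$ be continuous functions of $t$ that rise linearly from $0$ to $1$ on disjoint subintervals of $(2t_0,T)$ and are constant elsewhere. The controls $p_j=\beta_j'q\ge0$ have disjoint supports and satisfy

$$\mathcal Tp_j=\beta_jq\le(t-t_0)^2/t_0^2,\qquad Sp_j=q(T).\tag{12}$$

Write $h_i=h(r_i)$. Then $h_i\to0$ and $\sum h_i/\chi_i=\infty$. So we can recursively choose numbers $t_0>\theta_1>\theta_2>\dots$ and successive finite blocks $W_1,W_2,\dots$ of consecutive indices such that

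$$\sum_{i\in W_m}\frac{h_i}{\chi_i}\ge m,\qquad m\theta_{m+1}\le h_i\le\frac{\theta_m}m\quad(i\in W_m).\tag{13}$$

Let $E_j$ be the union of the layers $\Omega\times(t_0-\theta_m,t_0-\theta_{m+1})$ with $m\equiv j\pmod N$. Define

$$U_{ad}=\Big\{u:\ 0\le u\le\sum_{j=1}^N\ell_j(p_j+\mathbf 1_{E_j})\ \text{ for some }\ell_j\ge0,\ \sum_j\ell_j=1\Big\}.$$

This set is closed, convex, solid and bounded in $L_\infty$. Any such vector $\ell$ will be called a weight of $u$.

Feasible controls vanish for $t<t_0$, so they satisfy $Su\le q(T)\le1$. By (12) and the positivity of $\Gamma$, the optimal controls are exactly the convex combinations of the $p_j$, and $J^*=\|2-q(T)\|_\Omega^2$.

*Step 2: two estimates.* Let $i\in W_m$ and $m\equiv j\pmod N$. Below, $o(1)$ refers to $m\to\infty$ with $N$ fixed, uniformly in the other variables.

We first claim that, if $(y,u)\in G\times U_{ad}$ and $\ell$ is a weight of $u$, then

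$$J_{r_i}(y,u)\ge J^*-(C_2\ell_j+o(1))h_i,\tag{14}$$

with $C_2$ independent of $N$. We may assume $J_{r_i}(y,u)<J^*$. Then $f=Ly-u$ satisfies $\|f\|\le(r_iJ^*)^{1/2}$. With $u'=u\mathbf 1_{\{t<t_0\}}$ we have $y(T)\le q(T)+Su'+Sf$. Since $1\le2-q(T)\le2$, expanding the square and using (F1) gives

$$\|2-y(T)\|_\Omega^2\ge J^*-2\big(2-q(T),y(T)-q(T)\big)_\Omega\ge J^*-4\|u'\|_1-C\sqrt{r_i}.$$

Apply Theorem 4.1 with $\eta=C\sqrt{r_i}$. Since $t_1\ge t_0$, the integral of $u$ over $\{t<t_0-C_1h_i\}$ is $o(h_i)$, for a constant $C_1$ independent of $N$.

For large $m$ we have $C_1h_i\le\theta_m$. On the remaining layer $\{t_0-C_1h_i<t<t_0\}$ we therefore have $u\le\ell_j$ for $t<t_0-\theta_{m+1}$, and $u\le1$ afterwards. By (13),

$$\|u'\|_1\le|\Omega|(C_1\ell_j+1/m)h_i+o(h_i),$$

which proves (14).

Secondly, let $v_i$ be the indicator function of $B\times(t_0-c_0h_i,\,t_0-\theta_{m+1})$, and put

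$$\tilde u_i=p_j+v_i,\qquad\tilde y_i=\mathcal T\tilde u_i-r_i\zeta.$$

For large $m$, (13) gives $\tilde u_i\in U_{ad}$ and $\|v_i\|_1=(c_0|B|+o(1))h_i$. Lemma 4.3 with $\theta=\mu=c_0h_i$, together with (12), shows that $\tilde y_i\in G$ and

$$J_{r_i}(\tilde y_i,\tilde u_i)\le J^*-2c_1\|v_i\|_1+C(h_i^2+r_i)=J^*-(c_2+o(1))h_i.\tag{15}$$

Here $c_2=2c_0c_1|B|$ is independent of $N$.

*Step 3: the contradiction.* Fix $N>4C_2/c_2$, and suppose that the exact iterates $u^{i,s}$ converge weakly to some $u^\infty$. Summing (4) with an optimal process as $z$, and using $\sum1/\chi_i=\infty$, we obtain $\liminf J_{r_i}(z^{i,s})\le J^*$. As in the proof of Theorem 4.2, $u^\infty$ is then optimal. So $u^\infty=\sum_j\ell_j^\infty p_j$ with $\ell_j^\infty\ge0$ and $\sum_j\ell_j^\infty=1$.

Choose a weight for each iterate. Every cluster point of these weights is a weight of $u^\infty$. It dominates $\ell^\infty$ componentwise, and hence equals $\ell^\infty$. Take $j$ with $\ell_j^\infty\le1/N$. The $j$-th weights of all late iterates are then at most $2/N$.

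For large $m\equiv j\pmod N$ and $i\in W_m$, (14) and (15) now give

$$J_{r_i}(z^{i,s})-J_{r_i}(\tilde y_i,\tilde u_i)\ge c_2h_i/4,\qquad1\le s\le s(i).$$

By (4) it follows that

$$\|u^i-\tilde u_i\|^2\le\|u^{i-1}-\tilde u_i\|^2-\frac{c_2h_i}{2\chi_i}.\tag{16}$$

If $i$ and $i+1$ lie in $W_m$, then $\tilde u_i$ and $\tilde u_{i+1}$ differ only on a set of measure $c_0|B|(h_i-h_{i+1})$. On this set all admissible controls take values in $[0,1]$. Replacing $\tilde u_i$ by $\tilde u_{i+1}$ therefore changes $\|u^i-\tilde u_i\|^2$ by at most that measure. Summing (16) over $W_m$ yields

$$c_2m/2\le(\operatorname{diam}U_{ad})^2+c_0|B|,$$

which is false for large $m$. □

### 4.2. An unbounded control set

For the cone of nonnegative controls, the method can fail even when the optimal control is unique.

**THEOREM 4.4** *Let $U_{ad}=\{u\in L_2(Q):u\ge0\}$, and let $r_i$ be nonincreasing with $c\,i^\gamma\le\log(1/r_i)\le C\,i^\gamma$ for some $\gamma>0$.*

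*(i) If $\gamma>2$, $\inf\chi_i>0$ and $\sum e_i<\infty$, the one-step method converges weakly to an optimal process on every solvable Problem (P).*

*(ii) If $\gamma<2$, in particular if $r_i$ is geometric, then for the data (9) the controls of the exact method are unbounded in $L_2(Q)$, whatever $u^0$, $\chi_i$ and $\delta_i$ are chosen.*

*Proof* In case (i) we have $s(i)=1$ and $\omega(r_i)=O(i^{-\gamma/2})$, so Theorem 4.2(b) applies.

In case (ii), suppose that $\|u^{i,s}\|\le R$ for all $i,s$. For a large integer $p$, put $r=r_{2p}$ and $\theta=c_0h(r)$. For $p<i\le2p$ we have $h(r_i)\le C\theta$, so (7) gives

$$J_{r_i}(z^{i,s})\ge J^*-C_R\,\theta^{1/2},$$

with $C_R$ independent of $p$.

Fix $K$ with $2c_1|B|K\ge C_R+2$, and take the pair $(y,v)$ from (10) with $\mu=K\theta^{1/2}$. Then $\|v\|^2=K^2|B|$. For large $p$,

$$J_{r_i}(z^{i,s})-J_{r_i}(y,v)\ge\theta^{1/2},\qquad p<i\le2p.$$

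By (4) and $\chi_i\le2$, each of the corresponding inner steps decreases the squared distance to $v$ by at least $\theta^{1/2}$. There are at least $p$ such steps. Consequently

$$c\,p^{1-\gamma/2}\le p\,\theta^{1/2}\le(R+K|B|^{1/2})^2,$$

which is false for large $p$. □

### 4.3. Two-sided state constraints

We now replace $G$ by $\{y\in Y:\psi_-\le y\le\psi_+\}$. No analogue of Lemma 4.2 survives, even if its constant may depend on the problem.

**THEOREM 4.5** *Let $\Omega,T,A$ be given, and let $\lambda(r)>0$ tend to zero as $r\to0$. Put $U_{ad}=\{|u|\le1\}$ and $y_d=T+1$. There are $\psi_-\le\psi_+$ in $\mathcal C$ for which the problem is feasible and*

$$\limsup_{r\to0}\ \frac{J^*-\inf_{G\times U_{ad}}J_r}{\lambda(r)}=\infty.\tag{17}$$

*Proof* We may assume $0\in\Omega$. Let $X$ be the set of controls in $U_{ad}$ that depend on $t$ only. With the weak topology, $X$ is a compact metrizable space. For $b\in X$, let (P$_b$) be the problem with $\psi_\pm=\mathcal Tb\pm x_1^2$. The control $b$ is feasible for it. Put

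$$V(u,b)=\max_{\bar Q}\big(|\mathcal Tu-\mathcal Tb|-x_1^2\big).$$

By (F2), $V$ and $J$ are weakly continuous on $U_{ad}\times X$ and $U_{ad}$, respectively. For $m\in\mathbb N$ the following subsets of $X$ are therefore closed:

$$X_m=\{b:\ J(u)\le J(b)-1/m\text{ for some }u\in U_{ad}\text{ with }V(u,b)\le0\},$$

$$F_m=\{b:\ J(b)-J(u)\le m(\lambda(r)+r)\text{ whenever }u\in U_{ad},\ 0<r<1,\ V(u,b)<r^8\}.$$

*The sets $X_m$ have empty interior.* Step functions with values $\pm1$ are dense in $X$. Let $b$ be one of them, and let $u$ be feasible for (P$_b$). On the first interval $(0,s_1)$ where $b$ is constant, $u-b$ has one sign, and $\mathcal T(u-b)(0,s_1)=0$. By (2), $u=b$ on this interval. Induction over the intervals gives $u=b$, so $b\notin X_m$.

*The sets $F_m$ have empty interior.* Letting $r\to0$ shows that every $b\in F_m$ is optimal for (P$_b$). The controls with $\|b\|_{L_\infty}<1$ are dense in $X$, and none of them is optimal for its own problem. Indeed, take a nonzero function $0\le\phi\in C_c^\infty(\Omega\setminus\{x_1=0\})$. For small $\varepsilon>0$ the control $b+\varepsilon L(t\phi)$ is feasible. It has a smaller objective value, because $y_d-Sb\ge1$.

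By Baire's theorem, some $b$ lies outside all $X_m$ and $F_m$. For (P$_b$) we then have $J^*=J(b)$. We show that (17) holds for this problem.

Let $u\in U_{ad}$, $0<r<1$ and $V(u,b)<r^8$. Put $\rho=r^2$ and $w=\mathcal T(u-b)$. Then $|w|\le x_1^2+\rho^4$ and $|Lw|\le2$. Choose a smooth function $0\le\xi(x_1)\le1$ that equals $1$ for $|x_1|\le\rho$ and $0$ for $|x_1|\ge2\rho$, with $|\xi'|\le C/\rho$ and $|\xi''|\le C/\rho^2$. Set

$$y=\mathcal Tb+(1-\rho^2)(1-\xi)w.$$

Where $\xi<1$, we have $|w|\le(1+\rho^2)x_1^2$. Hence $y\in G$.

The slab $\{|x_1|\le3\rho\}\cap Q$ has measure $O(\rho)$, and $|w|\le10\rho^2$ on it. Let $\tilde\xi(x_1)$ be a similar cut-off that equals $1$ for $|x_1|\le2\rho$ and vanishes for $|x_1|\ge3\rho$. Multiplying $Lw$ by $\tilde\xi^2w$ and integrating by parts gives

$$\int_{Q\cap\{|x_1|\le2\rho\}}|\nabla w|^2\le C\int_Q\big(|\nabla\tilde\xi|^2w^2+\tilde\xi^2|w|\big)\le C\rho^3.$$

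Thus each term in

$$L(\xi w)=\xi Lw-2\sum_{i,j}a_{ij}\partial_i\xi\,\partial_jw-w\sum_{i,j}\partial_i(a_{ij}\partial_j\xi)$$

has norm $O(\rho^{1/2})$. Since $Ly-u=-\rho^2Lw-(1-\rho^2)L(\xi w)$, we obtain $\|Ly-u\|\le Cr$. Hence $J_r(y,u)\le J(u)+Cr$, and

$$J(b)-J(u)\le J^*-\inf_{G\times U_{ad}}J_r+Cr.$$

If (17) failed, the right side would be bounded on $(0,1)$ by a multiple of $\lambda(r)+r$. Then $b$ would belong to some $F_m$, contrary to its choice. □

**REMARK 4.2** *Theorem 4.1 does not refer to the way in which the problem is relaxed. For instance, the proof of Lemma 4.2 gives the same upper bound (7) for the Moreau–Yosida functional $J(u)+r^{-1}\|(\mathcal Tu-\psi)^+\|^2$ on $U_{ad}$, again without a Slater point.*

**REMARK 4.3** *Two cases are not decided here. The control set in Theorem 4.3(ii) is solid but is not a box. For boxes the order $1/\log(1/r)$ is sharp by (10), but we do not know whether (11) is necessary for convergence. The borderline case $\gamma=2$ of Theorem 4.4 also remains open.*
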